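\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}

\title{Filter Stability in Hindsight:\\ Dobrushin Thresholds for Priors Chosen after the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McDonald and Y\"uksel proved that a non-linear filter forgets a fixed false prior exponentially fast if $(1-\delta(T))(2-\delta(Q))<1$, where $\delta(T)$ and $\delta(Q)$ are the Dobrushin coefficients of the transition and measurement kernels. We ask what happens when the false prior may be chosen after the measurements have been seen. For every sensor with finite input and output alphabets, we find the exact exponential rate of forgetting in the worst case over all signals with a given positive lower bound on $\delta(T)$. The rate has a threshold, beyond which the filter need not forget at all. For sensors with two outputs, exponential forgetting is guaranteed if and only if the inequality of McDonald and Y\"uksel holds, and their product is the exact rate. Strictly beyond the threshold, the worst-case forgetting time of $N$-state models grows like $(\log N)/R$, as $N\to\infty$ and then the error tolerance tends to zero. We identify $R$ as the value of a finite-dimensional convex program. It equals $-\log(1-\delta(T))$ precisely when this number is at most the Shannon capacity of the sensor. The results extend to controlled models.
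\end{abstract}

\section{Introduction}

The filter of a partially observed Markov process (POMP) is the conditional law of the current state given the measurements so far. It is computed by a recursion that starts from a prior, and it is called stable if an error in the prior wears off. Estimates in expectation usually fix the false prior first and then average over the measurements.

Often the order is the reverse. An observer may fit the initial state by maximum likelihood and then filter the same record. An observer who has no prior may want to certify that all priors lead to the same conclusion on the data at hand. In both cases the supremum over priors belongs inside the expectation. We call the resulting property \emph{stability in hindsight}.

McDonald and Y\"uksel \cite{MY} showed that, for a fixed false prior, the expected total variation error is multiplied at each step by at most
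\begin{equation}\label{eq:MY}
(1-\delta(T))(2-\delta(Q)),
\end{equation}
where $\delta(\cdot)$ is Dobrushin's coefficient, $T$ is the transition kernel and $Q$ is the measurement kernel. They point out that this bound, against intuition, is worse for more informative measurements. In this paper we ask what Dobrushin's coefficient guarantees in hindsight. There the penalty for informative measurements turns out to be unavoidable.

We fix a sensor $W$ with finite input and output alphabets and a number $\eta\in(0,1)$, and take the worst case over all signals with $1-\delta(T)\le\eta$ that are observed through $W$. The outcome depends on where $\ell=\log(1/\eta)$ lies relative to two numbers $C(W)\le L(W)$. The first is the Shannon capacity of $W$, and the second is defined in \eqref{eq:L}.
\begin{enumerate}
\item If $\ell>L(W)$, the filter is exponentially stable in hindsight, uniformly over all state spaces, and we find the exact rate. If $\ell\le L(W)$ exponential stability can fail, and if $\ell<L(W)$ the error need not tend to zero (Theorem \ref{thm:rate}).
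\item If $\ell<L(W)$, the worst-case forgetting time with $N$ states grows like $(\log N)/R$, as $N\to\infty$ and then the tolerance tends to zero. We compute $R$, and show that $R=\ell$ for $\ell\le C(W)$ while $R>\ell$ for $C(W)<\ell<L(W)$ (Theorem \ref{thm:finite}).
\end{enumerate}
For a sensor with two outputs, $L(W)=\log(2-\delta(W))$. The product \eqref{eq:MY} then gives both the exact threshold and the exact rate (Corollary \ref{cor:binary}), although it was derived for a different question.

\subsection{Notation and Preliminaries}\label{sec:notation}

Let $\X$ and $\Y$ be Polish spaces. We write $\PP(\X)$ for the probability measures on $\X$, $e_x$ for the point mass at $x$, and $\mu(f)=\int f\,d\mu$. We use
\[
\|\mu-\nu\|=\sup_{A}|\mu(A)-\nu(A)|\in[0,1],
\]
which is half the norm used in \cite{MY}. Relative entropy is denoted by $\KL$, and logarithms are natural.

A \emph{model} consists of a true prior $\mu\in\PP(\X)$, a transition kernel $T(dx'|x)$ and a measurement kernel $Q(dy|x)=g(x,y)\lambda(dy)$, with $\lambda$ $\sigma$-finite and $g$ Borel. For finite $\Y$ we take $\lambda$ to be counting measure. Under $P^\mu$ the signal $X_0,X_1,\dots$ is a Markov chain with initial law $\mu$ and kernel $T$. Given the signal, the measurements $Y_n\sim Q(\cdot|X_n)$ are independent. Put $\F_n=\sigma(Y_0,\dots,Y_n)$.

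With $g_y=g(\cdot,y)$, the Bayes update is
\[
\psi(\nu,y)(dx)=\frac{g_y(x)\,\nu(dx)}{\nu(g_y)},\qquad\text{defined when }0<\nu(g_y)<\infty .
\]
The filter started from $\nu$ is given by $\pi_0^\nu=\psi(\nu,Y_0)$ and $\pi_n^\nu=\psi(T\pi_{n-1}^\nu,Y_n)$. We call $\nu$ \emph{admissible at time $n$} if this recursion is defined up to time $n$. The true prior is almost surely admissible, and
\[
p_n(y)=(T\pi^\mu_{n-1})(g_y)
\]
is the conditional density of $Y_n$ given $\F_{n-1}$.

\begin{definition}
The \emph{hindsight error} at time $n$ is
\[
\Delta_n=\sup\{\|\pi_n^\mu-\pi_n^\nu\|:\ \nu\text{ is admissible at time }n\}.
\]
The filter is \emph{exponentially stable in hindsight} if $E^\mu[\Delta_n]\le Ke^{-cn}$ for some $K<\infty$, $c>0$ and all $n$.
\end{definition}

The variable $\Delta_n$ is a supremum of a jointly Borel function over one of its arguments, so it is universally measurable. Its value does not change if we require $\mu\ll\nu$ as in \cite{MY}: replace $\nu$ by $(1-\varepsilon)\nu+\varepsilon\mu$ and let $\varepsilon\to0$.

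Write $\pi_n^x$ for the filter started from $e_x$. By Bayes' rule, every $\pi_n^\nu$ is a mixture of the measures $\pi_n^x$. Hence
\begin{equation}\label{eq:points}
\Delta_n=\sup\{\|\pi_n^\mu-\pi_n^x\|:\ e_x\text{ is admissible at time }n\}.
\end{equation}
The diameter of the set of all $\pi_n^\nu$, which does not involve the unknown $\mu$, lies between $\Delta_n$ and $2\Delta_n$.

Section \ref{sec:lit} reviews earlier work, and Section \ref{sec:main} contains the main results and their proofs. Section \ref{sec:control} treats controlled models. Section \ref{sec:app} solves an example in closed form, and Section \ref{sec:conclusion} concludes.

\section{Literature Review}\label{sec:lit}

Earlier results differ in whether the false prior is allowed to depend on the data.

Pathwise methods allow it. If $T$ is mixing, meaning that $\epsilon\sigma\le T(\cdot|x)\le\epsilon^{-1}\sigma$ for one measure $\sigma$ and all $x$, then the filter forgets all priors at once on every record \cite{AZ,DG,LO}. Douc and Moulines \cite{DM} obtain forgetting uniformly over classes of priors under local conditions of the same kind. These assumptions bound the transition kernel from above as well as from below. A bound on Dobrushin's coefficient gives no upper bound, and it permits a deterministic component in the dynamics.

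Under weaker assumptions on the signal, results are usually stated for fixed priors. Examples are the exponential estimate of Chigansky and Liptser \cite{CL} and the qualitative theorem of van Handel \cite{vH}. Three papers are closest to ours.
\begin{enumerate}
\item McDonald and Y\"uksel \cite{MY} show that a Bayes update expands the expected total variation distance by at most $2-\delta(Q)$. This yields \eqref{eq:MY}.
\item Gonz\'alez, Akyildiz, Crisan and M\'iguez \cite{GACM} remove the assumption $\mu\ll\nu$ from that estimate and give an exact identity for the expected change. The two measures being updated must still be determined before the new measurement arrives.
\item For finite models, Boyen and Koller \cite[Fact 1 and Theorem 3]{BK} show that the expected relative entropy between two filters contracts by $1-\delta(T)$ at each step, whatever $Q$ is.
\end{enumerate}
The last result shows that, in a finite model with a fixed prior of finite relative entropy, exponential stability needs no condition on $Q$. In hindsight, a union bound over the states in \eqref{eq:points} turns fixed-prior estimates into bounds that grow with the number of states. We determine when this dependence can be removed, and its exact effect on the forgetting time strictly beyond the threshold. We are not aware of an earlier result of either kind. Uniform merging over sets of priors has been studied outside filtering, for example by Schervish and Seidenfeld \cite{SS}.

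Several of our tools come from information theory. The coefficient $\Lambda$ below is the Shtarkov sum \cite{Sh}, also called the max-Doeblin coefficient \cite{MS}. Its logarithm is the maximal leakage \cite{IWK}, which is known to control the cost of data-dependent choices in learning \cite{EGI}. Our analysis of finite models uses Kelly's gambling interpretation of information \cite{Ke} and the covering lemma of rate-distortion theory.

\section{Main Results}\label{sec:main}

We begin with two coefficients.

\begin{definition}
The Dobrushin coefficient \cite{Do} of a kernel $T$ is
\[
\delta(T)=1-\sup_{x,x'}\|T(\cdot|x)-T(\cdot|x')\|.
\]
For a measurement kernel, put $\bar g(y)=\sup_xg(x,y)$ and $\Lambda(Q)=\int\bar g\,d\lambda$.
\end{definition}

Recall that $\|T\mu-T\nu\|\le(1-\delta(T))\|\mu-\nu\|$. The factor $2-\delta(Q)$ is the two-point version of $\Lambda(Q)$:
\[
2-\delta(Q)=\sup_{x,x'}\int\max\{g(x,y),g(x',y)\}\,\lambda(dy)\le\Lambda(Q).
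\]
The following pathwise estimate is standard; the argument below appears, for instance, in \cite[Appendix D.1]{BDJ}.

\begin{lemma}\label{lem:lip}
Whenever both updates are defined and $\bar g(y)<\infty$,
\[
\|\psi(\mu,y)-\psi(\nu,y)\|\le\frac{\bar g(y)}{\mu(g_y)}\,\|\mu-\nu\|.
\]
\end{lemma}
\begin{proof}
For a Borel set $A$, let $c=\psi(\nu,y)(A)$ and $f=g_y(1_A-c)$. Then $\nu(f)=0$, so
$\psi(\mu,y)(A)-c=(\mu(f)-\nu(f))/\mu(g_y)$. The values of $f$ lie in $[-c\bar g(y),(1-c)\bar g(y)]$, an interval of length $\bar g(y)$.
\end{proof}

A general sufficient condition follows at once.

\begin{theorem}\label{thm:general}
If $\Lambda(Q)<\infty$, then for all $n\ge1$, almost surely,
\begin{equation}\label{eq:path}
\Delta_n\le(1-\delta(T))\frac{\bar g(Y_n)}{p_n(Y_n)}\,\Delta_{n-1}.
\end{equation}
Consequently $E^\mu[\Delta_n]\le\big((1-\delta(T))\Lambda(Q)\big)^n$.
\end{theorem}
\begin{proof}
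Apply Lemma \ref{lem:lip} to $T\pi_{n-1}^\mu$ and $T\pi_{n-1}^\nu$, use the contraction of $T$, and take the supremum over $\nu$. For the second claim, note that $E^\mu[\bar g(Y_n)/p_n(Y_n)\mid\F_{n-1}]\le\Lambda(Q)$ and $\Delta_0\le1$.
\end{proof}

To obtain exact results we fix the sensor and let the signal vary.

\begin{definition}
A \emph{sensor} is a stochastic matrix $W(y|a)$ with finite input alphabet $\A$, finite output alphabet $\Y$ and no zero column. For $\eta\in(0,1)$, let $\M(\eta,W)$ be the class of all models such that
\[
1-\delta(T)\le\eta\qquad\text{and}\qquad Q(\cdot|x)=W(\cdot|h(x))\ \text{ for some Borel }h:\X\to\A .
\]
Let $M_n$ be the supremum of $E^\mu[\Delta_n]$ over $\M(\eta,W)$. Let $M_n(N)$ be the supremum over those models in the class that have at most $N$ states.
\end{definition}

From now on $W$ and $\eta$ are fixed and $\ell=\log(1/\eta)$. Let $\K\subset\PP(\Y)$ be the convex hull of the rows of $W$. In every model of the class, $p_n\in\K$. Put $\bar w(y)=\max_aW(y|a)$, so that $\Lambda(W)=\sum_y\bar w(y)$, and define
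\begin{equation}\label{eq:L}
L(W)=\max_{p\in\K}\sum_yp(y)\log\frac{\bar w(y)}{p(y)}
=\log\Lambda(W)-\min_{p\in\K}\KL\Big(p\,\Big\|\,\frac{\bar w}{\Lambda(W)}\Big).
\end{equation}

\begin{example}[Two outputs]\label{ex:binary}
Let $\Y=\{0,1\}$, and let $u\le v$ be the smallest and largest values of $W(1|a)$. Then $\Lambda(W)=1+v-u=2-\delta(W)$. Since $u\le v/(1+v-u)\le v$, the law $\bar w/\Lambda(W)$ belongs to $\K$. Thus $L(W)=\log(2-\delta(W))$.
\end{example}

\begin{example}[More outputs]
For a noiseless sensor with $k$ letters, $L(W)=\log k$. For a bit that is erased with probability $\varphi\in(0,1)$, one finds $L(W)=(1-\varphi)\log2$, while $2-\delta(W)=2-\varphi$. So $L(W)$ can be larger or smaller than $\log(2-\delta(W))$.
\end{example}

All our lower bounds come from one construction. Some states carry a script that prescribes the next sensor inputs, and a prior chosen in hindsight selects a script that fits the data.

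\begin{definition}[Scripted model]
Fix $p\in\K$ and an input law $\xi\in\PP(\A)$ with output law $p$. Add a neutral symbol $*$ to $\A$. Put $\xi_b=e_b$ for $b\in\A$, $\xi_*=\xi$ and $W(\cdot|*)=p$. Let $\mathcal S$ be a set of finite words over $\A\cup\{*\}$ that contains every suffix of each of its words, including the empty word. With one further symbol $\circ$, set
\[
\X=\A\times(\mathcal S\cup\{\circ\}),\qquad h(a,\omega)=a,\qquad\mu=\xi\otimes e_\circ .
\]
For a word $b\omega\in\mathcal S$ with first symbol $b$, let
\[
T(\cdot\,|\,a,b\omega)=\eta\,(\xi_b\otimes e_\omega)+(1-\eta)\mu .
\]
From all other states let $T(\cdot|x)=\mu$.
\end{definition}

Since $T(\cdot|x)\ge(1-\eta)\mu$ for all $x$, this model belongs to $\M(\eta,W)$. The true prior is invariant, and under $P^\mu$ the measurements are independent with law $p$.

\begin{lemma}\label{lem:script}
In the scripted model, let $b_1\cdots b_n\in\mathcal S$ be any word, possibly depending on the data, for which the numbers $Z_k=\eta W(Y_k|b_k)/p(Y_k)$ are all positive. Then
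\[
\Delta_n\ge\Big(\sum_{k=0}^ne^{-S_k}\Big)^{-1},\qquad\text{where } S_k=\sum_{j=n-k+1}^n\log Z_j .
\]
\end{lemma}
\begin{proof}
Take $\nu=\xi\otimes e_{b_1\cdots b_n}$. This prior is admissible, because its normalizing constant at time $k$ is at least $(1-\eta)p(Y_k)>0$. Let $t_k$ be the mass that $\pi_k^\nu$ gives to the states with script $b_{k+1}\cdots b_n$. The remaining mass is on $\A\times\{\circ\}$, so
\[
T\pi_{k-1}^\nu=\eta t_{k-1}(\xi_{b_k}\otimes e_{b_{k+1}\cdots b_n})+(1-\eta t_{k-1})\mu .
\]
Bayes' rule gives
\begin{equation}\label{eq:t}
t_0=1,\qquad\frac1{t_k}=1+\frac1{Z_k}\Big(\frac1{t_{k-1}}-\eta\Big).
\end{equation}
Dropping the term $-\eta$ and iterating, we get $1/t_n\le\sum_{k=0}^ne^{-S_k}$. Finally, $\pi_n^\mu$ is carried by $\A\times\{\circ\}$, so $\Delta_n\ge t_n$.
\end{proof}

The recursion \eqref{eq:t} has the form of the one for the survival probability of a linear fractional branching process in a random environment \cite{Ag}. The exponent $\min_{0\le s\le1}E[Z^s]$ that arises below is familiar from that setting \cite{De}; we include a derivation.

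We use three standard facts.
\begin{itemize}
\item[(F1)] \emph{Minimax} \cite{Si}. Let $U,V$ be convex subsets of Euclidean spaces, with $U$ compact. If $F:U\times V\to\mathbb R$ is continuous, convex in the first variable and concave in the second, then $\min_U\sup_VF=\sup_V\min_UF$.
\item[(F2)] \emph{Gibbs' formula.} For a law $\zeta$ on a finite set, $\log\zeta(e^f)=\max_v\{v(f)-\KL(v\|\zeta)\}$, where $v$ ranges over all laws on that set.
\item[(F3)] If continuous functions $f_u$ on a compact set decrease pointwise to $f$ as $u\downarrow0$, then $\max f_u\downarrow\max f$. Indeed, for $c=\lim_u\max f_u$, the nested non-empty compact sets $\{f_u\ge c\}$ have a common point.
\end{itemize}

\begin{theorem}\label{thm:rate}
Let $W$ be a sensor and $\eta\in(0,1)$. With the convention $0^0=1$, put
\[
\rho=\min_{0\le s\le1}\ \max_{p\in\K}\ \eta^s\sum_yp(y)^{1-s}\,\bar w(y)^s .
\]
Then $M_n\le\rho^n$ for all $n$, and $M_n^{1/n}\to\rho$. Moreover:
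\begin{enumerate}
\item[(a)] If $\ell>L(W)$, then $\rho<1$.
\item[(b)] If $\ell=L(W)$, then $\rho=1$, and some countable model in $\M(\eta,W)$ has $\liminf_n n^2E^\mu[\Delta_n]>0$.
\item[(c)] If $\ell<L(W)$, then $\rho=1$, and some countable model in $\M(\eta,W)$ has $\inf_nE^\mu[\Delta_n]>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $F(s,p)=\eta^s\sum_yp(y)^{1-s}\bar w(y)^s$. Let $\K^+$ be the set of strictly positive laws in $\K$. It is convex, and it is dense in $\K$ because $W$ has no zero column. For each $s$ the function $F(s,\cdot)$ is continuous on $\K$. On $[0,1]\times\K^+$ the function $F$ satisfies the hypotheses of (F1). Hence the minimum defining $\rho$ is attained, and
\begin{equation}\label{eq:minimax}
\rho=\sup_{p\in\K^+}\min_{0\le s\le1}F(s,p).
\end{equation}

\emph{Upper bound.} By \eqref{eq:path} and $\Delta_n\le1$, for every $s\in[0,1]$,
\[
\Delta_n\le\prod_{k=1}^n\Big(\frac{\eta\,\bar w(Y_k)}{p_k(Y_k)}\Big)^s .
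\]
Given $\F_{k-1}$, the $k$th factor has mean at most $F(s,p_k)\le\max_\K F(s,\cdot)$. Thus $M_n\le\rho^n$.

\emph{Lower bound.} Fix $p\in\K$ and take the scripted model in which $\mathcal S$ consists of all finite words. Choose $b_k\in\A$ with $W(Y_k|b_k)=\bar w(Y_k)$. Then $Z_k=z(Y_k)$ with $z=\eta\bar w/p$, and $S_0,\dots,S_n$ is a random walk.

Some cyclic shift of its increments has all partial sums at least $\min(0,S_n)$. To see this, start the shift just after an index $j$ that minimizes $S_j-jS_n/n$; its $k$th partial sum is then at least $kS_n/n$. All $n$ shifts have the same law, so Lemma \ref{lem:script} gives
\begin{equation}\label{eq:cyc}
E^\mu[\Delta_n]\ge\frac{E^\mu[e^{\min_{k\le n}S_k}]}{n+1}\ge\frac{E^\mu[\min(1,e^{S_n})]}{n(n+1)} .
\end{equation}

Now let $p\in\K^+$. Each possible empirical law $v$ of $Y_1,\dots,Y_n$ has probability at least $(n+1)^{-|\Y|}e^{-n\KL(v\|p)}$, and on this event $S_n=n\,v(\log z)$. By \eqref{eq:cyc}, followed by (F1) and (F2),
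\[
\liminf_n\frac1n\log M_n\ge\max_{v\in\PP(\Y)}\min_{0\le s\le1}\{s\,v(\log z)-\KL(v\|p)\}=\min_{0\le s\le1}\log F(s,p).
\]
Together with \eqref{eq:minimax}, this proves $M_n^{1/n}\to\rho$.

\emph{Part (a).} For $0<s<1$, the number $F(s,p)^{1/s}$ is the $L^s(p)$ mean of $\eta\bar w/p$. As $s\downarrow0$ it decreases to the geometric mean. By (F3), $\max_\K F(s,\cdot)^{1/s}\downarrow e^{L(W)-\ell}<1$. Hence $\rho<1$.

\emph{Parts (b) and (c).} Use the model above with a maximizer $p$ of \eqref{eq:L}. The steps of the walk are bounded and have mean $L(W)-\ell$. If the mean is zero, then $\liminf_nP^\mu(S_n\ge0)\ge1/2$, by the central limit theorem or because $S_n\equiv0$. The bound in (b) then follows from \eqref{eq:cyc}. If the mean is positive, let $(\tilde S_k)_{k\ge0}$ be an infinite walk with the same step law. By the law of large numbers $\sum_ke^{-\tilde S_k}<\infty$ almost surely, so for all $n$,
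\[
E^\mu[\Delta_n]\ge E\Big[\Big(\sum_{k\ge0}e^{-\tilde S_k}\Big)^{-1}\Big]>0 .
\]
In both cases $\rho=\lim M_n^{1/n}=1$.
\end{proof}

\begin{corollary}\label{cor:binary}
Suppose that $\bar w/\Lambda(W)\in\K$, and put $\alpha=\eta\Lambda(W)$. Then
\[
\Big(\sum_{k=0}^n\alpha^{-k}\Big)^{-1}\le M_n\le\min(1,\alpha^n).
\]
In particular, all models in $\M(\eta,W)$ are exponentially stable in hindsight if and only if $\alpha<1$, and in that case $(1-\alpha)\alpha^n\le M_n\le\alpha^n$. This applies to every sensor with two outputs, with
\[
\alpha=\eta\,(2-\delta(W)).
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:general}. For the lower bound, use the model in the proof of Theorem \ref{thm:rate} with $p=\bar w/\Lambda(W)$. This single model has $Z_k=\alpha$ for all $k$ and all data, and Lemma \ref{lem:script} applies. The last claim follows from Example \ref{ex:binary}.
\end{proof}

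The unstable model needs infinitely many scripts. We now ask how long $N$ states can keep the filter from forgetting.

Lemma \ref{lem:lip} cannot answer this, since $\bar g$ grants the false prior a perfect guess of every measurement. We need a bound in which each false prior commits to a single output law before the measurement is revealed. For this we change the distance. For $\theta\in[1/2,1)$, and for $\mu,\nu$ with densities $f_\mu,f_\nu$ with respect to $\mu+\nu$, the Hellinger divergence of order $\theta$ is
\[
H_\theta(\mu,\nu)=1-\int f_\mu^\theta f_\nu^{1-\theta}\,d(\mu+\nu)\in[0,1].
\]
This is an $f$-divergence, and every $f$-divergence is contracted by a kernel $T$ by the factor $1-\delta(T)$; see \cite{Co} for finite spaces and \cite{DLM} for general ones. Thus
\begin{equation}\label{eq:sdpi}
H_\theta(T\mu,T\nu)\le(1-\delta(T))H_\theta(\mu,\nu).
\end{equation}
The arithmetic-geometric mean inequality gives $u^\theta v^{1-\theta}\le(2\theta-1)u+(2-2\theta)\sqrt{uv}$. With the Cauchy--Schwarz inequality, this yields
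\begin{equation}\label{eq:pinsker}
H_\theta(\mu,\nu)\ge(1-\theta)\int\big(\sqrt{f_\mu}-\sqrt{f_\nu}\big)^2d(\mu+\nu)\ge(1-\theta)\|\mu-\nu\|^2 .
\end{equation}

\begin{lemma}\label{lem:bet}
For all $\mu,\nu\in\PP(\X)$ and $\theta\in[1/2,1)$ there is $\sigma\in\PP(\X)$, not depending on $y$, such that
\[
H_\theta\big(\psi(\mu,y),\psi(\nu,y)\big)\le\frac1\theta\,\frac{\sigma(g_y)}{\mu(g_y)}\,H_\theta(\mu,\nu)
\]
for every $y$ at which both updates are defined.
\end{lemma}
\begin{proof}
Write $H=H_\theta(\mu,\nu)$, and write $H'$ for the left side. If $H=0$ then $\mu=\nu$ and any $\sigma$ will do. Otherwise let
\[
d\sigma=H^{-1}\big(\theta f_\mu+(1-\theta)f_\nu-f_\mu^\theta f_\nu^{1-\theta}\big)\,d(\mu+\nu),
\]
which is non-negative and has total mass one. Put $u=\mu(g_y)$ and $v=\nu(g_y)$. Then
\begin{align*}
H\,\sigma(g_y)&=\theta u+(1-\theta)v-u^\theta v^{1-\theta}(1-H')\\
&\ge\big(\theta u+(1-\theta)v\big)H'\ \ge\ \theta uH',
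\end{align*}
where we used $u^\theta v^{1-\theta}\le\theta u+(1-\theta)v$ and $H'\le1$.
\end{proof}

In Kelly's terms \cite{Ke}, each initial state is a gambler who must bet a law from $\K$ on the next measurement. Its filter can stay wrong only if its wealth grows at about the rate $\ell$. The question becomes how many such gamblers are needed for one of them to succeed on a typical record.

\begin{definition}
Let $\Pi$ be the set of laws $\kappa$ on $\A\times\Y$ whose output marginal $\kappa_\Y$ lies in $\K$ and which vanish wherever $W(y|a)=0$. For $\kappa\in\Pi$, let
\[
G(\kappa)=\sum_{a,y}\kappa(a,y)\log\frac{W(y|a)}{\kappa_\Y(y)},\qquad
D(\kappa)=\sum_{a,y}\kappa(a,y)\log\frac{\kappa(y|a)}{W(y|a)} .
\]
For $\ell<L(W)$, define
\begin{equation}\label{eq:R}
R=\ell+\min\{D(\kappa):\ \kappa\in\Pi,\ G(\kappa)\ge\ell\}.
\end{equation}
\end{definition}

The set $\Pi$ is compact and convex, and $G$ and $D$ are continuous on it. Their sum is the mutual information $I(\kappa)$. The function $G$ is concave, being the entropy of $\kappa_\Y$ plus a linear term. The function $D=\KL(\kappa\|\kappa_\A\otimes W)$ is convex and non-negative. Pairing each $y$ with a letter that maximizes $W(y|\cdot)$ shows that $\max_\Pi G=L(W)$. So \eqref{eq:R} is a strictly feasible convex program.

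\begin{lemma}\label{lem:dual}
For $\ell<L(W)$ we have $R=\sup_{s\ge1}\{s\ell-\Gamma(s)\}$, where
\[
\Gamma(s)=\max_{p\in\K,\ \zeta\in\PP(\A)}\ \sum_{y:\,p(y)>0}p(y)\log\frac{\sum_a\zeta(a)W(y|a)^s}{p(y)^s}.
\]
\end{lemma}
\begin{proof}
By (F2), the logarithm in this sum equals
\[
\max_{\kappa(\cdot|y)}\Big\{s\sum_a\kappa(a|y)\log\frac{W(y|a)}{p(y)}-\KL\big(\kappa(\cdot|y)\,\|\,\zeta\big)\Big\},
\]
where the maximum is over laws carried by $\{a:W(y|a)>0\}$. (Both expressions are $-\infty$ if $\zeta$ gives this set no mass.) Put $\kappa(a,y)=p(y)\kappa(a|y)$. The $p$-average of the relative entropies is smallest at $\zeta=\kappa_\A$, where it equals $I(\kappa)$. Therefore
\[
\Gamma(s)=\max_\Pi\{sG-I\}=\max_\Pi\{(s-1)G-D\}.
\]
With $t=s-1$, it follows that
\[
\sup_{s\ge1}\{s\ell-\Gamma(s)\}=\ell+\sup_{t\ge0}\min_\Pi\{D+t(\ell-G)\}.
\]
The right side is $R$, by Lagrange duality for a strictly feasible convex program.
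\end{proof}

Define the worst-case forgetting time at tolerance $\varepsilon$ by
\[
\tau_N(\varepsilon)=\sup\{n:\ M_n(N)>\varepsilon\}.
\]
If $\ell>L(W)$, Theorem \ref{thm:rate} shows that $\tau_N(\varepsilon)$ is bounded in $N$.

\begin{theorem}\label{thm:finite}
Let $W$ be a sensor and suppose that $0<\ell<L(W)$.
\begin{enumerate}
\item[(a)] If $0<r<R$, there are $K<\infty$ and $c>0$ such that $M_n(e^{rn})\le Ke^{-cn}$ for all $n$.
\item[(b)] If $r>R$, then $\liminf_nM_n(e^{rn})>0$.
\end{enumerate}
Consequently,
\begin{equation}\label{eq:tau}
\lim_{\varepsilon\downarrow0}\liminf_{N\to\infty}\frac{\tau_N(\varepsilon)}{\log N}
=\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\frac{\tau_N(\varepsilon)}{\log N}=\frac1R .
\end{equation}
Furthermore $R\ge\ell$, with equality if and only if $\ell$ is at most the Shannon capacity $C(W)=\max_\zeta I(\zeta\otimes W)$.
\end{theorem}
\begin{proof}
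\emph{Part (a).} By Lemma \ref{lem:dual} there is $s\ge1$ with $r<s\ell-\Gamma(s)$. Consider a model in $\M(\eta,W)$ with at most $e^{rn}$ states, and let $\theta\in[1/2,1)$.

For each state $x$ and each $k\ge1$, we define an $\F_{k-1}$-measurable law $q_k^x\in\K$. If $e_x$ is admissible at time $k-1$, apply Lemma \ref{lem:bet} to $T\pi_{k-1}^\mu$ and $T\pi_{k-1}^x$, and let $q_k^x(y)=\sigma(g_y)$. Otherwise let $q_k^x=p_k$. Put
\[
V_k^x=\prod_{j=1}^k\frac{q_j^x(Y_j)}{p_j(Y_j)},\qquad\Sigma_k=\sum_{x\in\X}(V_k^x)^s,
\]
so that $\Sigma_0\le e^{rn}$. If $e_x$ is admissible at time $n$, then Lemma \ref{lem:bet}, \eqref{eq:sdpi} and $H_\theta\le1$ give $H_\theta(\pi_n^\mu,\pi_n^x)\le(\eta/\theta)^nV_n^x$. By \eqref{eq:points} and \eqref{eq:pinsker},
\begin{equation}\label{eq:wealth}
\Delta_n^2\le\frac1{1-\theta}\Big(\frac\eta\theta\Big)^n\Sigma_n^{1/s}.
\end{equation}

We next bound the growth of $\Sigma_k$. Write $q_k^x=\sum_a\zeta_k^x(a)W(\cdot|a)$ with $\zeta_k^x\in\PP(\A)$. Since $s\ge1$, convexity gives $q_k^x(y)^s\le\sum_a\zeta_k^x(a)W(y|a)^s$. Let $\zeta_k$ be the average of the $\zeta_k^x$ with weights $(V_{k-1}^x)^s/\Sigma_{k-1}$, chosen arbitrarily if $\Sigma_{k-1}=0$. Then $\zeta_k$ is $\F_{k-1}$-measurable and
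\[
\Sigma_k\le\Sigma_{k-1}\,\frac{\sum_a\zeta_k(a)W(Y_k|a)^s}{p_k(Y_k)^s}.
\]
For $0<u\le1/(2s)$ it follows that $E^\mu[\Sigma_k^u\mid\F_{k-1}]\le e^{u\Gamma_u}\Sigma_{k-1}^u$, where
\[
e^{\Gamma_u}=\max_{p\in\K,\ \zeta\in\PP(\A)}\bigg(\sum_yp(y)^{1-su}\Big(\sum_a\zeta(a)W(y|a)^s\Big)^u\bigg)^{1/u}.
\]
The expression being maximized is continuous in $(p,\zeta)$. It is an $L^u(p)$ mean, so it decreases to the corresponding geometric mean as $u\downarrow0$. By (F3), $\Gamma_u\downarrow\Gamma(s)$.

Since $\Delta_n\le1$ and $2su\le1$, inequality \eqref{eq:wealth} now gives
\[
E^\mu[\Delta_n]\le E^\mu[\Delta_n^{2su}]\le(1-\theta)^{-su}\exp\big\{-nu\,(s\ell+s\log\theta-\Gamma_u-r)\big\}.
\]
The quantity $s\ell+s\log\theta-\Gamma_u-r$ is positive for $\theta$ close to $1$ and $u$ small. These choices do not depend on the model or on $n$, which proves (a).

\emph{Part (b).} Mix a minimizer in \eqref{eq:R} with a small amount of a maximizer of $G$. This gives $\kappa\in\Pi$ with $G(\kappa)>\ell$ and $\ell+D(\kappa)<r$. For $\beta\in(0,1)$ slightly larger than $\ell/G(\kappa)$, we then have
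\begin{equation}\label{eq:beta}
\beta G(\kappa)>\ell,\qquad\beta I(\kappa)\le\beta G(\kappa)+D(\kappa)<r .
\end{equation}
Fix $r'\in(\beta I(\kappa),r)$. We build a scripted model with $p=\kappa_\Y$, whose scripts are compressed descriptions of the data.

The covering lemma \cite[Lemma 3.3]{EK} states the following. For every $\gamma>0$ there are sets $\mathcal B_j\subset\A^j$ with $|\mathcal B_j|\le e^{j(I(\kappa)+\gamma)}$ such that, for independent $Y_1,\dots,Y_j$ with law $p$, with probability tending to one as $j\to\infty$ some word of $\mathcal B_j$ matches the data. Here a word \emph{matches} if its joint empirical law $\hat\kappa$ with the data satisfies $|\hat\kappa-\kappa|\le\gamma\kappa$ entrywise.

Let $m$ be a block length and $j=\lfloor\beta m\rfloor$. Pad each word of $\mathcal B_j$ with $*$ to length $m$, add the word consisting only of $*$, and call the resulting set $\mathcal B$. To a block of $m$ measurements, assign a padded word that matches its first $j$ entries if there is one. Otherwise assign the word consisting only of $*$.

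A matching word uses only pairs with $\kappa(a,y)>0$, and hence with $W(y|a)>0$. A neutral symbol gives $Z_k=\eta$. So all $Z_k$ are positive, and $|\log Z_k|\le B$ for a constant $B$. The sum of $\log Z_k$ over a block equals $j(G(\kappa)+O(\gamma))-m\ell$ if there is a match, and $-m\ell$ otherwise. By \eqref{eq:beta}, we can fix $\gamma$ small and then $m$ large so that this sum has positive mean and $|\mathcal B|\le e^{r'm}$.

For a horizon $n$, take all words formed by $n-m\lfloor n/m\rfloor$ neutral symbols followed by $\lfloor n/m\rfloor$ words of $\mathcal B$. Let $\mathcal S$ be the set of their suffixes. The scripted model has at most
\[
|\A|\big(1+(n+1)e^{r'n}\big)
\]
states, which is at most $e^{rn}$ for large $n$. Choose the script block by block as above. In the notation of Lemma \ref{lem:script}, the sequence $S_0,S_m,S_{2m},\dots$ is an initial segment of a random walk $(\tilde S_i)_{i\ge0}$ with positive drift, whose step law does not depend on $n$. Also $S_k\ge S_{im}-mB$ for $im\le k<(i+1)m$. Therefore
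\[
E^\mu[\Delta_n]\ge\frac{e^{-mB}}m\,E\Big[\Big(\sum_{i\ge0}e^{-\tilde S_i}\Big)^{-1}\Big]>0,
\]
and this bound does not depend on $n$. This proves (b).

\emph{The forgetting time.} Let $0<r<R$ and $\varepsilon>0$. For all $n\ge(\log N)/r$, part (a) gives $M_n(N)\le Ke^{-cn}$, which is at most $\varepsilon$ once $N$ is large. So $\limsup_N\tau_N(\varepsilon)/\log N\le1/r$. Now let $r>R$, and let $\varepsilon$ be smaller than the lower limit in (b). For $n=\lfloor(\log N)/r\rfloor$ and large $N$ we have $M_n(N)\ge M_n(e^{rn})>\varepsilon$. So $\liminf_N\tau_N(\varepsilon)/\log N\ge1/r$. Letting $r$ tend to $R$ from each side gives \eqref{eq:tau}.

\emph{Capacity.} We have $D(\kappa)=0$ exactly when $\kappa=\zeta\otimes W$ for an input law $\zeta$. Every such $\kappa$ lies in $\Pi$ and has $G(\kappa)=I(\kappa)$. Hence the minimum in \eqref{eq:R} vanishes if and only if $\ell\le C(W)$.
\end{proof}

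\begin{remark}\label{rem:fixed}
The threshold is caused entirely by the dependence of the prior on the data. Let $\nu$ be a fixed prior that is almost surely admissible at all times. Taking conditional expectations in Lemma \ref{lem:bet} and using \eqref{eq:sdpi} and \eqref{eq:pinsker} gives a variant of the bound of \cite{BK}:
\[
E^\mu\big[\|\pi_n^\mu-\pi_n^\nu\|^2\big]\le\frac1{1-\theta}\Big(\frac{1-\delta(T)}\theta\Big)^n,\qquad\theta\in[1/2,1).
\]
So the model in Theorem \ref{thm:rate}(c) forgets each such prior exponentially fast, at a common rate.
\end{remark}

\begin{remark}
The scripted states are transient, but Theorem \ref{thm:finite} does not depend on this. In a finite scripted model, mix $T$ with a small amount of the uniform kernel and replace $\mu$ by the new invariant law. The Dobrushin coefficient does not decrease, and the invariant law tends to $\mu$ as the perturbation vanishes. For fixed $n$, the probability of each record and the filter from each admissible prior vary continuously. So the theorem remains true if only strictly positive transition matrices, started in equilibrium, are allowed.
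\end{remark}

\begin{remark}
It is shown in \cite{MY} that $\delta(T)>1/2$ gives stability for every $Q$. In hindsight the corresponding threshold for $k\ge2$ outputs is $\delta(T)>1-1/k$. This condition suffices by Theorem \ref{thm:general}, since $\Lambda(Q)\le k$. It cannot be weakened, by Corollary \ref{cor:binary} applied to the noiseless sensor. No bound $\delta(T)\ge\delta_0$ with $\delta_0<1$ works for all sensors.
\end{remark}

\section{Controlled Case}\label{sec:control}

Suppose now that the transition kernel $T(dx'|x,u)$ depends measurably on an action $u$ in a Polish space. A policy selects $U_n$ as a measurable function of $Y_0,\dots,Y_n$, the earlier actions and independent randomization. All filters are run on the same realized actions:
\[
\pi_n^\nu=\psi\big(T_{U_{n-1}}\pi_{n-1}^\nu,Y_n\big),\qquad T_u=T(\cdot|\cdot,u).
\]
The prior in $\Delta_n$ may thus depend on the actions as well as on the measurements. Following \cite{MY}, put $\tilde\delta(T)=\inf_u\delta(T_u)$.

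\begin{theorem}
Theorem \ref{thm:general} holds under every policy, with $\tilde\delta(T)$ in place of $\delta(T)$. Theorems \ref{thm:rate} and \ref{thm:finite} hold with the same $\rho$ and $R$ when the suprema defining $M_n$ and $M_n(N)$ range over controlled models with $1-\tilde\delta(T)\le\eta$ and over all policies.
\end{theorem}
\begin{proof}
Let $\F_{k-1}$ be generated by the measurements and actions up to time $k-1$. Given $\F_{k-1}$, the kernel $T_{U_{k-1}}$ is known and has Dobrushin coefficient at least $\tilde\delta(T)$, and $Y_k$ has density $p_k(y)=(T_{U_{k-1}}\pi_{k-1}^\mu)(g_y)$. For a fixed record, \eqref{eq:points} still holds. The proofs of the upper bounds use nothing else about the dynamics. The lower bounds carry over because uncontrolled models are a special case.
\end{proof}

\section{An Application}\label{sec:app}

Let $\X=[0,1)$, and consider the doubling map with random resets:
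\[
X_{n+1}=\begin{cases}2X_n\bmod1&\text{with probability }\eta,\\ \text{an independent uniform point}&\text{with probability }1-\eta.\end{cases}
\]
The measurement $Y_n$ is the leading binary digit of $X_n$, flipped with probability $\varphi\in(0,1/2)$. The true prior $\mu$ is Lebesgue measure, which is invariant. Here $\delta(T)=1-\eta$ and $\delta(Q)=2\varphi$, so the product \eqref{eq:MY} is $\alpha=2\eta(1-\varphi)$.

The hindsight error can be computed exactly. By induction, the density of $\pi_n^\mu$ is constant on each half of the interval, so $T\pi_n^\mu=\mu$ and $p_n\equiv1/2$. Let $b_k$ be the leading digit of $x_k=2^kx\bmod1$. As in Lemma \ref{lem:script},
\[
\pi_n^x=t_ne_{x_n}+(1-t_n)\pi_n^\mu,
\]
where $t_n$ satisfies \eqref{eq:t} with $Z_k=\alpha$ if $b_k=Y_k$ and $Z_k=2\eta\varphi<\alpha$ otherwise. Thus $\|\pi_n^x-\pi_n^\mu\|=t_n$. This is increasing in each $Z_k$, so it is largest when the digits of $x$ copy the data. Solving \eqref{eq:t} with $Z_k=\alpha$ gives, for every record,
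\[
\Delta_n=\frac{\alpha-1}{\alpha-\eta-(1-\eta)\alpha^{-n}}\quad(\alpha\ne1),\qquad\qquad
\Delta_n=\frac1{1+(1-\eta)n}\quad(\alpha=1).
\]
The error has order $\alpha^n$ if $\alpha<1$ and order $1/n$ if $\alpha=1$. If $\alpha>1$, it converges to $(\alpha-1)/(\alpha-\eta)>0$.

The worst prior here is a natural one. Conditioning on the time of the first reset shows that the likelihood of $Y_0,\dots,Y_n$ given $X_0=x$ is also maximized when the digits of $x$ copy the data. An observer who starts the filter from this maximum likelihood estimate incurs exactly the error $\Delta_n$. For $\alpha>1$ that error never disappears, although by Remark \ref{rem:fixed} any starting point chosen without looking at the data is forgotten exponentially fast.

For the same sensor we can evaluate $R$. Let $h_2$ be the binary entropy function, so that $C(W)=\log2-h_2(\varphi)$ and $L(W)=\log(2-2\varphi)$. Averaging $\kappa$ with its image under $(a,y)\mapsto(1-a,1-y)$ does not decrease $G$ and does not increase $D$. So in \eqref{eq:R} we may take $\kappa$ to be a uniform bit flipped with some probability $d$. Then $D(\kappa)$ is the relative entropy between coins of biases $d$ and $\varphi$, and the constraint $G(\kappa)\ge\ell$ reads
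\[
d\le d_*=\frac{\log\alpha}{\log((1-\varphi)/\varphi)} .
\]
Therefore
\[
R=\begin{cases}\ell&\text{if }\ell\le C(W),\\ \log2-h_2(d_*)&\text{if }C(W)<\ell<L(W).\end{cases}
\]
Table \ref{tab:values} gives values for $\varphi=0.1$. The two transitions occur at $1-\eta\approx0.308$ and at $1-\eta=4/9$. Across the second one, the coefficient of $\log N$ jumps from $1/\log2$ to zero.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$1-\eta$&0.10&0.20&0.30&0.35&0.40&0.44&0.45\\ \hline
$\alpha$&1.62&1.44&1.26&1.17&1.08&1.008&0.99\\ \hline
$1/\ell$&9.49&4.48&2.80&2.32&1.96&1.72&1.67\\ \hline
coefficient of $\log N$&9.49&4.48&2.80&2.29&1.85&1.49&0\\ \hline
\end{tabular}
\caption{Growth of the worst-case forgetting time, in the sense of \eqref{eq:tau}, for a bit observed with error probability $0.1$.}
\label{tab:values}
\end{table}

\section{Conclusion}\label{sec:conclusion}

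When the prior may depend on the data, the forgetting guaranteed by Dobrushin's coefficient competes with the likelihood that a fitted initial state can gain. For finite sensors we found the exact worst-case threshold and exponential rate. Strictly beyond the threshold, we also found the exact coefficient of $\log N$ in the forgetting time at small tolerance. For two outputs, the threshold and the rate are given by the product of McDonald and Y\"uksel.

These are worst-case statements, and a particular signal may forget faster. We have not determined the growth of $\tau_N$ at $\ell=L(W)$. For continuous measurements we have only the sufficient condition of Theorem \ref{thm:general}.

\end{document}
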